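# RankSEG-URMA: Uniform Reciprocal Moment Approximation and the Limit of Linear-Time Segmentation

Claude

*Autonomous unpublished manuscript*

## Abstract

The RankSEG framework maximizes the expected Dice or Intersection over Union (IoU) score of a segmentation by ranking the $d$ pixels and selecting the best volume. The scores of the candidate volumes are built from reciprocal moments of Poisson-binomial variables. Wang and Dai (2025) introduced a reciprocal moment approximation (RMA) that evaluates all candidates in $O(d)$ operations after ranking. Its Dice error is at most $2/(\mu+\tau)$, where $\mu$ is the expected volume and $\tau$ the predicted volume. This bound is never below $1/d$, and for small objects RMA can lose a constant amount of Dice at any resolution.

We determine how accurate a linear-time method can be. (i) For every fixed $k$, we construct a *uniform* RMA that also costs $O(d)$ operations and has relative error at most $d^{-k}$, for objects of every size and for both metrics. (ii) We prove that this is best possible in the algebraic computation tree model. For $k_0\le k\le d$, with $k_0$ an absolute constant, finding a mask within $d^{-k}$ of the optimum takes $\Theta(d\log k)$ nonscalar multiplications, divisions and comparisons when the pixels are already ranked. Linear time therefore attains every inverse-polynomial error and no smaller error, and the exact Bayes rule requires $\Omega(d\log d)$ operations.

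## 1 Introduction

A segmentation model estimates a foreground probability for each pixel, and a prediction rule turns these probabilities into a mask. The mask is usually judged by its Dice or IoU overlap with the ground truth. Neither metric is a sum over pixels, and a fixed threshold is in general not optimal for them.

Dai and Li (2023) derived the optimal rule, RankSEG, for conditionally independent labels. It keeps the $\tau$ most probable pixels, with $\tau$ chosen to maximize the expected score. Comparing all volumes is the expensive step. For Dice, which coincides with the F-measure, the exact algorithm of Ye et al. (2012) takes $O(d^2)$ operations. Dai and Li proposed cheaper normal and blind approximations, the latter costing $O(d\log d)$. Wang and Dai (2025) reached $O(d)$ with RMA, which replaces the random volume by its mean.

Related guarantees also rest on first-moment formulas. Borges et al. (2024) bound the ratio of the expected Dice score to its soft-label version. Wang and Dai (2026) extend RMA to spatially dependent labels. They obtain an $O(1/d)$ error for the pixel scores when the probabilities are bounded below and the object fills a constant fraction of the image.

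These results leave two questions. (1) Can a linear-time approximation be accurate for objects of every size? (2) What is the best accuracy available in linear time, and could the Bayes rule itself be computed at that cost?

**Contribution.** We answer both questions for conditionally independent labels.

- We introduce a **uniform reciprocal moment approximation (URMA)**. It improves the bound $2/(\mu+\tau)$ of Wang and Dai (2025, Theorem 2) to a relative error $d^{-k}$, for any fixed $k$, at the same $O(d)$ cost. It also covers IoU (Theorem 2).
- We show that error $d^{-k}$ is attainable with $O(d\log k)$ nonscalar operations and comparisons, uniformly in $k$ (Theorem 3(i)).
- We prove a **matching lower bound** (Theorem 3(ii)). It holds for all algebraic computation trees, including those that output a mask without evaluating any score. We know of no earlier superlinear lower bound for Dice or IoU prediction from ranked probabilities.

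## 2 Background

We consider binary segmentation and condition on the image throughout. Let $d\ge2$ and $[d]=\{1,\dots,d\}$. The labels $Y_1,\dots,Y_d$ are independent Bernoulli variables with means $p_1,\dots,p_d$. For $V\subseteq[d]$, write
$$\Gamma_V=\sum_{j\in V}Y_j,\qquad \mu_V=\mathbb E\Gamma_V,$$
and drop the subscript when $V=[d]$.

### 2.1 Dice/IoU metrics and RankSEG

A mask $\mathcal I\subseteq[d]$ of volume $\tau=|\mathcal I|\ge1$ has expected Dice and IoU scores
$$
\pi(\mathcal I)=\mathbb E\frac{2\Gamma_{\mathcal I}}{\tau+\Gamma},\qquad
\nu(\mathcal I)=\mu_{\mathcal I}\,\mathbb E\frac1{\tau+\Gamma_{[d]\setminus\mathcal I}}. \tag{1}
$$
The empty mask has score zero. The *regret* of a mask is the largest expected score minus its own.

**Theorem 1** (The Bayes rule; Dai and Li, 2023). *Let $\mathcal J_\tau$ consist of the $\tau$ most probable pixels. Each of $\pi$ and $\nu$ attains its maximum at one of $\mathcal J_1,\dots,\mathcal J_d$.*

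### 2.2 RMA and its dependence on volume

Wang and Dai (2025, Theorem 2) state the bounds
$$
(\mu+\tau)^{-1}\le\mathbb E(\Gamma+\tau)^{-1}\le\Big(\tfrac{d+1}d\mu+\tau-1\Big)^{-1}, \tag{2}
$$
which they credit to Dai and Li (2023). From these they derive
$$
|\pi_{\rm RMA}(\mathcal I)-\pi(\mathcal I)|\le\frac2{\mu+\tau},
\qquad\text{where }\ \pi_{\rm RMA}(\mathcal I)=\frac{2\mu_{\mathcal I}}{\tau+\mu+1}. \tag{3}
$$
The dependence on volume cannot be removed without changing the approximation.

**Example.** *Let $\mathbf p=(1,\frac13,0,\dots,0)$. RMA selects $\mathcal J_2$, because $\pi_{\rm RMA}(\mathcal J_2)=\frac8{13}>\frac35=\pi_{\rm RMA}(\mathcal J_1)$. However, $\pi(\mathcal J_1)=\frac89$ and $\pi(\mathcal J_2)=\frac79$. The regret is $\frac19$ for every $d$.*

### 2.3 Cost of a prediction rule

An *algorithm* is an algebraic computation tree (Ben-Or, 1983). It applies $+,-,\times,/$ to real inputs and constants, and it branches on three-way sign tests. An algorithm that predicts a mask has a mask attached to each leaf. Costs are worst-case over inputs.

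An operation is *essential* if it is a sign test, a product of two nonconstant quantities, or a division by a nonconstant quantity. A lower bound on essential operations is also a lower bound on all operations.

As in the $O(d)$ count of Wang and Dai (2025), ranking is not charged. We thus assume $p_1\ge\dots\ge p_d$, so that $\mathcal J_\tau=[\tau]$. Our score computations work for the prefixes of any ordering, so evaluating one given mask needs no ranking.

## 3 RankSEG-URMA

### 3.1 Uniform reciprocal moment approximation

Both scores in (1) are built from the quantities
$$
R(W,V,s)=\mathbb E\frac{W}{s+\Gamma_V},
$$
where $s\ge1$ is real and $W$ is either $1$ or $\Gamma_U$ with $U\subseteq V$. Fix an integer $k\ge1$ and put
$$
m=8k+1,\qquad\theta=\lceil d^{1/8}\rceil,\qquad T=6m\theta. \tag{4}
$$
We define an approximation $\widehat R$ according to the size of $N=s+\mu_V$.

**Large volume ($N\ge T$).** With $Z=\Gamma_V-\mu_V$, set
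$$
\widehat R(W,V,s)=\sum_{l=0}^{2m-1}\frac{(-1)^l\,\mathbb E(WZ^l)}{N^{l+1}}. \tag{5}
$$

**Small volume ($N<T$).** Call pixel $j$ *heavy* if $p_j>1/(4\theta)$, and *light* otherwise. For $l\le m$, let $P_l$ be the power sum $\sum_{j\in V}p_j^l$. For $l>m$, let $P_l$ be the same sum over the heavy pixels of $V$ only. Define $g_0=1$ and $lg_l=-\sum_{i=1}^lP_ig_{l-i}$, and set
$$
\widehat R(1,V,s)=\sum_{l=0}^{6T}\frac{l!\,g_l}{s(s+1)\cdots(s+l)}, \tag{6}
$$
$$
\widehat R(\Gamma_U,V,s)=\sum_{j\in U}p_j\,\widehat R(1,V\setminus\{j\},s+1). \tag{7}
$$
Each term of (7) is given by (5) or (6), according to its own value of $N$.

**Theorem 2** (Uniform reciprocal moment approximation). *For every $\mathbf p\in[0,1]^d$ and all $W,V,s$ as above,*
$$
|\widehat R(W,V,s)-R(W,V,s)|\le d^{-k}R(W,V,s). \tag{8}
$$
*For a mask $\mathcal I$ of volume $\tau\ge1$, define $\pi_k(\mathcal I)=2\widehat R(\Gamma_{\mathcal I},[d],\tau)$ and $\nu_k(\mathcal I)=\mu_{\mathcal I}\widehat R(1,[d]\setminus\mathcal I,\tau)$. Then*
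$$
|\pi_k(\mathcal I)-\pi(\mathcal I)|\le d^{-k}\pi(\mathcal I),\qquad
|\nu_k(\mathcal I)-\nu(\mathcal I)|\le d^{-k}\nu(\mathcal I). \tag{9}
$$
*The values of $\pi_k$ and $\nu_k$ at all of $\mathcal J_1,\dots,\mathcal J_d$ can be computed in $O(k^2d+k^4\sqrt d)$ operations, which is $O(d)$ for fixed $k$.*

The proof is in Appendix A. Since $\mu+\tau\le2d$ and $\pi\le1$, the bound (9) is smaller than (3) by a factor of at least $d^{k-1}$ on every input.

The two regimes complement each other. A large volume is concentrated, so a fixed number of moments suffices. A small volume leaves room for only a few heavy pixels. These can be expanded to high order at sublinear cost, and a fixed number of power sums accounts for all the others.

Formula (5) is the classical Taylor expansion about the mean, and its leading term for $W=1$ is the lower bound in (2). Formula (6) uses the integral representation of Chao and Strawderman (1972). Summarizing Bernoulli sums by power sums, with separate treatment of different regimes, is an idea from Daskalakis and Papadimitriou (2015) and Diakonikolas et al. (2016).

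Algorithm 1 gives the resulting rule. By Theorems 1 and 2, its regret is at most $2d^{-k}$. Replacing $\pi_k$ by $\nu_k$ gives the same guarantee for IoU.

> **Algorithm 1: RankDice-URMA**
>
> **Input:** Ranked probabilities $\mathbf p$ and an integer $k\ge1$. **Output:** A mask.
>
> 1. Accumulate $\sum_{j\le\tau}p_j^l$ for all $\tau\le d$ and $l\le2m$.
> 2. If $\mu<T$, compute the power sums of the heavy pixels up to order $6T$.
> 3. Evaluate $\pi_k(\mathcal J_\tau)$ for all $\tau\in[d]$ by (5)–(7).
> 4. Return a set $\mathcal J_\tau$ with the largest value.

### 3.2 The optimal cost of accuracy

We next let $k$ grow and determine how the cost depends on it.

**Theorem 3** (Optimal cost). *Consider any one of the following tasks, to be solved for all ranked $\mathbf p\in[0,1]^d$:*

- *(a) find a mask with Dice regret at most $d^{-k}$;*
- *(b) find a mask with IoU regret at most $d^{-k}$;*
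- *(c) approximate $\mathbb E(1+\Gamma)^{-1}$ to within $d^{-k}$.*

*(i) For all $k\ge2$, the task can be solved with $O(d\log k)$ essential operations and $O(d\log^2k)$ operations in total. The implied constants are absolute.*

*(ii) There are absolute constants $c>0$ and $k_0$ such that, for $k_0\le k\le d$, every algorithm for the task uses at least $c\,d\log k$ essential operations.*

**Corollary 4** (The limit of linear time). *Let $\varepsilon_d\ge0$. For either metric, regret at most $\varepsilon_d$ is attainable for all large $d$ in $O(d)$ operations if and only if there is a $k$ with $\varepsilon_d\ge d^{-k}$ for all large $d$. The exact Bayes rule requires $\Omega(d\log d)$ operations.*

*Proof.* Sufficiency follows from Theorem 3(i). If the condition fails, then for each $k\ge k_0$ the cost is at least $c\,d\log k$ for infinitely many $d$, so it is not $O(d)$. For the last statement, take $k=d$. ∎

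The two parts of Theorem 3 are proved in Appendices B and C. The closest precedents for part (ii) are the degree bounds of Strassen (1973) and Baur and Strassen (1983) for exact evaluation of symmetric polynomials. They do not apply directly, since our algorithms may err and need only output a mask. Cucker and Grigoriev (1999) prove lower bounds for approximate computation of piecewise polynomial functions.

Our argument is as follows. We build inputs on which the choice between $\mathcal J_1$ and $\mathcal J_2$ depends on $n=d-2$ background probabilities. Each component of the normal to the decision boundary involves the logarithm of one minus such a probability. The logarithm is transcendental, so polynomials of degree $O(rn)$ in a boundary point and its normal span a space of dimension about $r^{2n}$. We show that this remains true under an error of $d^{-8r^6}$. For a boundary drawn with $L$ essential operations, the dimension is at most $2^{O(L+n)}r^n$. Hence $L=\Omega(n\log r)$.

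## 4 Conclusion

URMA replaces the volume-dependent error of RMA by any prescribed inverse power of the number of pixels, while keeping a linear operation count. No algebraic computation tree of linear cost does better.

Three limitations remain. First, the results concern binary segmentation with conditionally independent labels. Second, they count operations in exact real arithmetic, with large constants that we have not optimized; we make no claim about floating-point stability or running time on benchmarks. Third, the lower bound does not cover randomization or bit-level operations, and for growing $k$ the bounds on the *total* number of operations differ by a factor of $\log k$.

## References

- S. Basu, R. Pollack and M.-F. Roy. *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer, 2006.
- W. Baur and V. Strassen. The complexity of partial derivatives. *Theoretical Computer Science* 22, 1983.
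- M. Ben-Or. Lower bounds for algebraic computation trees. *STOC*, 1983.
- B. L. C. Borges, B. M. Pacheco and D. Silva. Soft Dice confidence: A near-optimal confidence estimator for selective prediction in semantic segmentation. arXiv:2402.10665, 2024.
- A. Bostan, G. Lecerf and É. Schost. Tellegen's principle into practice. *ISSAC*, 2003.
- P. Bürgisser, M. Clausen and M. A. Shokrollahi. *Algebraic Complexity Theory*. Springer, 1997.
- M. T. Chao and W. E. Strawderman. Negative moments of positive random variables. *JASA* 67, 1972.
- F. Cucker and D. Grigoriev. Complexity lower bounds for approximation algebraic computation trees. *Journal of Complexity* 15, 1999.
- B. Dai and C. Li. RankSEG: A consistent ranking-based framework for segmentation. *JMLR* 24, 2023.
- C. Daskalakis and C. Papadimitriou. Sparse covers for sums of indicators. *Probability Theory and Related Fields* 162, 2015.
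- I. Diakonikolas, D. M. Kane and A. Stewart. The Fourier transform of Poisson multinomial distributions and its algorithmic applications. *STOC*, 2016.
- K. Mahler. Perfect systems. *Compositio Mathematica* 19, 1968.
- A. Schönhage. An elementary proof for Strassen's degree bound. *Theoretical Computer Science* 3, 1976.
- V. Strassen. Die Berechnungskomplexität von elementarsymmetrischen Funktionen und von Interpolationskoeffizienten. *Numerische Mathematik* 20, 1973.
- Z. Wang and B. Dai. RankSEG-RMA: An efficient segmentation algorithm via reciprocal moment approximation. *NeurIPS*, 2025. arXiv:2510.15362.
- Z. Wang and B. Dai. On the relaxation of conditional independence assumption for image segmentation. arXiv:2609.38930, 2026.
- N. Ye, K. M. A. Chai, W. S. Lee and H. L. Chieu. Optimizing F-measure: A tale of two approaches. *ICML*, 2012.

# Appendix

## A Proof of Theorem 2

We use the following identity, which comes from integrating $(1-u)^{s-1+\Gamma_V}$ over $[0,1]$ and taking expectations.

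**Lemma A.1** (Chao and Strawderman, 1972). *With $G(u)=\prod_{j\in V}(1-p_ju)$,*
$$R(1,V,s)=\int_0^1(1-u)^{s-1}G(u)\,du.$$

*Proof of Theorem 2.* We bound the relative error by $\theta^{1-m}$, which is at most $d^{-k}$. This gives (8), and (9) then follows from (1).

**Large volume.** Since $N+Z=s+\Gamma_V\ge1$, the finite geometric series gives
$$
0\le R-\widehat R=\mathbb E\frac{WZ^{2m}}{N^{2m}(N+Z)}\le\frac{\mathbb E(WZ^{2m})}{N^{2m}}.
$$
Put $\lambda=\sqrt{m/N}\le1$. Then
$$
\mathbb Ee^{\pm\lambda Z}\le\exp\{\mu_V(e^{\pm\lambda}-1\mp\lambda)\}\le e^{\mu_V\lambda^2}\le e^m.
$$
Conditioning on $Y_j=1$ replaces one centered summand of $Z$ by $1-p_j$, so the conditional expectations are at most $e^{m+1}$.

Now use $x^{2m}\le(2m)!\cosh x$ and $(2m)!\le2m^{2m}$. Both $\mathbb EZ^{2m}$ and $\mathbb E(Z^{2m}\mid Y_j=1)$ are at most $2e(emN)^m$. For either choice of $W$, it follows that
$$
0\le R-\widehat R\le2e\,(em/N)^m\,\mathbb EW.
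$$
Jensen's inequality gives $R\ge\mathbb EW/(N+1)\ge\mathbb EW/(2N)$. When $W=\Gamma_U$, we apply it conditionally on each event $Y_j=1$. As $N\ge T$ and $m\ge9$, the relative error is at most
$$
4eN(em/N)^m\le4eT(em/T)^m=24em\,(e/6)^m\,\theta^{1-m}\le\theta^{1-m}.
$$

**Small volume.** Take $W=1$ first, and define
$$
\Delta(u)=\sum_{j\in V\text{ light}}\ \sum_{l>m}\frac{(p_ju)^l}l .
$$
This function is analytic for $|u|<4$. Light pixels satisfy $2p_j\le1/(2\theta)$, and $\mu_V<T$. So for $|u|\le2$,
$$
|\Delta(u)|\le\frac{4T}m(2\theta)^{-m}=24\cdot2^{-m}\theta^{1-m}\le\tfrac14\theta^{1-m}.
$$
The integrand in Lemma A.1 is nonnegative. Replacing $G$ by $Ge^\Delta$ therefore causes a relative error of at most $\frac12\theta^{1-m}$.

Near zero we have $Ge^\Delta=\exp(-\sum_{l\ge1}P_lu^l/l)$, so the Taylor coefficients of $Ge^\Delta$ are the $g_l$. On $|u|\le2$ we have $|Ge^\Delta|\le e^{2T+1}$, and Cauchy's estimate gives $|g_l|\le e^{2T+1}2^{-l}$. Dropping the terms with $l>6T$ changes the integral by at most $e^{2T+1}2^{-6T}\le e^{1-2T}$. Since $R\ge1/N>1/T$ and $T\ge54$, this adds a relative error of at most
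$$
Te^{1-2T}\le\tfrac12e^{-T}\le\tfrac12\theta^{1-m}.
$$
The remaining terms give (6), because
$$\int_0^1u^l(1-u)^{s-1}du=\frac{l!}{s(s+1)\cdots(s+l)}.$$

This proves (8) for $W=1$. By independence, (7) is an identity when $\widehat R$ is replaced by $R$. Its coefficients are nonnegative, so (8) also holds for $W=\Gamma_U$.

**Cost.** Let
$$\kappa_V(\lambda)=\sum_{j\in V}\log\big(1+p_j(e^\lambda-1)\big).$$
Its $l$th Taylor coefficient is a fixed linear combination of the power sums of $V$ of order at most $l$. Moreover,
$$
\mathbb Ee^{\lambda Z}=e^{\kappa_V(\lambda)-\lambda\mu_V},\qquad
\mathbb E(\Gamma_Ue^{\lambda Z})=\kappa_U'(\lambda)\,\mathbb Ee^{\lambda Z}.
$$
Truncated power series arithmetic thus yields all coefficients of (5) in $O(m^2)$ operations from the power sums of $U$ and $V$ up to order $2m$. Running power sums cost $O(md)$, so the volumes $\tau>T$ cost $O(m^2d)$ together.

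The volumes $\tau\le T$ require $O(T^2)$ evaluations of (5) or (6). In each of them, $V$ is obtained from $[d]$ by deleting at most $T$ pixels, and $s+\mu_V\ge\mu$. Hence (6) occurs only if $\mu<T$. In that case there are at most $4\theta T$ heavy pixels. They are found with $d$ comparisons, and their power sums up to order $6T$ cost $O(\theta T^2)$.

Each evaluation then costs $O(T^2)$, including the removal of the deleted pixels from the power sums. So, given the power sums of $[d]$ up to order $2m$,
$$
\text{all volumes }\tau\le T\text{ together cost }O(d+T^4)\text{ operations.} \tag{10}
$$
Finally, $T^4=O(k^4\sqrt d)$. ∎

## B Proof of Theorem 3(i)

**Lemma B.1** (Bürgisser et al., 1997, Chapters 2–3). *Two real polynomials of degree at most $b$ can be multiplied with $O(b)$ essential and $O(b\log b)$ total operations. One such polynomial can be evaluated at $b$ points with $O(b\log b)$ essential and $O(b\log^2b)$ total operations.*

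*Proof of Theorem 3(i).* For tasks (a) and (b), we compute all $\pi(\mathcal J_\tau)$ and $\nu(\mathcal J_\tau)$ to relative error $d^{-k}$. Doing so with $k+1$ in place of $k$, and then maximizing, gives regret at most $2d^{-k-1}\le d^{-k}$. The method uses URMA outside short intervals of pixels and a standard transposed product tree (cf. Bostan et al., 2003) inside them.

**One interval.** For $\mathcal B=\{a+1,\dots,a+b\}$ and $s\in[2b]$, define
$$
\begin{aligned}
\alpha_{\mathcal B}(s)&=R(1,[d]\setminus\mathcal B,a+s),\\
\beta_{\mathcal B}(s)&=R(\Gamma_{[a]},[d]\setminus\mathcal B,a+s),\\
\gamma_{\mathcal B}(s)&=R(1,[d]\setminus[a+b],a+s).
\end{aligned}
$$
Split $\mathcal B$ into a left half $\mathcal L$ and a right half $\mathcal R$, and put $b'=|\mathcal L|$. Conditioning on the labels of the other half gives
$$
\begin{aligned}
(\alpha_{\mathcal L},\beta_{\mathcal L},\gamma_{\mathcal L})(s)&=\mathbb E\,(\alpha_{\mathcal B},\beta_{\mathcal B},\gamma_{\mathcal B})(s+\Gamma_{\mathcal R}),\\
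\alpha_{\mathcal R}(s)&=\mathbb E\,\alpha_{\mathcal B}(s+b'+\Gamma_{\mathcal L}),\\
\beta_{\mathcal R}(s)&=\mathbb E\big[\beta_{\mathcal B}(s+b'+\Gamma_{\mathcal L})+\Gamma_{\mathcal L}\,\alpha_{\mathcal B}(s+b'+\Gamma_{\mathcal L})\big],\\
\gamma_{\mathcal R}(s)&=\gamma_{\mathcal B}(s+b').
\end{aligned}
$$
All arguments on the right lie in $[2b]$. At a singleton $\mathcal B=\{\tau\}$,
$$
\pi(\mathcal J_\tau)=2(1-p_\tau)\beta_{\mathcal B}(1)+2p_\tau\big(\beta_{\mathcal B}(2)+\alpha_{\mathcal B}(2)\big),\qquad
\nu(\mathcal J_\tau)=\mu_{[\tau]}\gamma_{\mathcal B}(1).
$$
Every coefficient is nonnegative, so the recursion preserves a bound on relative error.

The distributions of the label sums at all nodes are obtained by multiplying generating polynomials from the leaves upward. Each expectation above is then a segment of a polynomial product of length $O(b)$. By Lemma B.1, passing from the three arrays of $\mathcal B$ to all its scores takes $O(b\log2b)$ essential and $O(b\log^22b)$ total operations.

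**All intervals.** Suppose that $k\le d^{1/8}$ and $T<d$. Then $T=O(d^{1/4})$. Cut $\{T+1,\dots,d\}$ into $O(d/m^2)$ intervals of length at most $m^2$.

For each interval $\mathcal B$, compute $\prod_{j\in\mathcal B}(1-p_ju)$ by a product tree. Newton's identities give its power sums up to order $2m$ in $O(m^2)$ further operations. The power sums of $[T]$ are computed directly. Additions and subtractions now give the power sums of all the sets $[a]$, $[d]\setminus\mathcal B$ and $[d]\setminus[a+b]$.

Since $a\ge T$, formula (5) applies to each of the three arrays of $\mathcal B$. It is a polynomial of degree at most $2m$ in $1/N$. Its coefficients do not depend on $s$ and cost $O(m^2)$ by Appendix A. Evaluate it at the $2b\le2m^2$ required points using Lemma B.1, and then run the recursion.

Each interval costs $O(m^2\log m)$ essential and $O(m^2\log^2m)$ total operations. By (10), the volumes $\tau\le T$ add $O(d)$. This gives the claimed bounds. For task (c), compute $\widehat R(1,[d],1)$ from the same power sums, as in Appendix A.

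In the remaining cases, $k>d^{1/8}$ or $d$ is bounded, so $\log d=O(\log k)$. Apply the recursion to $\mathcal B=[d]$, for which $\alpha_{\mathcal B}(s)=\gamma_{\mathcal B}(s)=1/s$ and $\beta_{\mathcal B}=0$. The product tree also gives the distribution of $\Gamma$, which solves task (c). ∎

## C Proof of Theorem 3(ii)

### C.1 A dimension bound for computation trees

The first lemma bounds the dimension of polynomial functions on near-minimizers over an accepted set. Its proof combines the encoding of paths by equations (Ben-Or, 1983), a deformation from the critical point method (Basu et al., 2006), and a count of monomials in the spirit of Schönhage (1976).

**Lemma C.1.** *Let $\mathcal A\subset\mathbb R^{n+1}$ be nonempty and bounded, with membership decided by at most $L$ essential operations. Let $\Theta(v,z)$ be a polynomial of degree at most two on $\mathbb R^{n+1}\times\mathbb R^n$. Let $(z^i)$ be a finite family in $\mathbb R^n$, and let $\varepsilon>0$. There are points $\tilde v^i\in\mathbb R^{n+1}$ with the following properties.*

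1. *Each $\tilde v^i$ is within distance $\varepsilon$ of some $v\in\mathcal A$ with $\Theta(v,z^i)\le\inf_{\mathcal A}\Theta(\cdot,z^i)+\varepsilon$.*
2. *For every $D$, the vectors $(\Pi(\tilde v^i,z^i))_i$, with $\Pi$ a polynomial of degree at most $D$, span a space of dimension at most $3^L\,7^{n+1+2L}\binom{D+n}n$.*

*Proof.* At most $3^L$ leaves are reached by inputs. Fix an accepting one. Introduce a variable for the result of each essential product or quotient on its path. Every quantity on the path is affine in $v$ and these variables. Encode the path by the following equations, where $g,h$ are the affine operands and $t,t'$ are new variables for each operation:

- $t=gh$ for a product;
- $th=g$ and $t'h=1$ for a quotient;
- $g=0$, $t^2g=1$ or $t^2g=-1$ for a sign test, according to its outcome.

Let $w$ collect $v$ and the new variables, at most $n+1+2L$ in all. Let $F(w)$ be the sum of the squared residuals of the equations. Then $\deg F\le6$, and the inputs reaching the leaf form the projection of $\{F=0\}$.

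For each $i$, choose an accepting leaf and a zero $\bar w^i$ of its $F$ at which $\Theta(\cdot,z^i)$ is within $\varepsilon/2$ of the infimum. Choose $\eta>0$ with $\eta\sum_l(\bar w^i_l)^8\le\varepsilon/2$ for all $i$. For $\lambda>0$, let $w^i(\lambda)$ be a global minimizer of
$$
\Theta(v,z^i)+\eta\sum_lw_l^8+\lambda F(w).
$$
It exists because the sum of the first two terms is coercive and $F\ge0$. Comparison with $\bar w^i$ shows that the minimum is at most $\inf_{\mathcal A}\Theta(\cdot,z^i)+\varepsilon$.

Hence, as $\lambda\to\infty$, the points $w^i(\lambda)$ stay bounded and $F(w^i(\lambda))\to0$. Every limit point projects to a point $v\in\mathcal A$ satisfying the inequality in property 1. Fix one sufficiently large $\lambda$ for all $i$, and let $\tilde v^i$ be the projection of $w^i(\lambda)$. Property 1 follows.

For all $i$ assigned to a given leaf, the pairs $(w^i(\lambda),z^i)$ satisfy the same stationarity equations
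$$
8\eta\,w_l^7=-\partial_{w_l}\Theta-\lambda\,\partial_{w_l}F .
$$
The right sides have degree at most five in $(w,z)$, so substituting for $w_l^7$ in a monomial lowers its total degree. On these pairs, every polynomial of degree at most $D$ therefore agrees with a combination of monomials $w^\alpha z^\beta$ with all $\alpha_l\le6$ and $|\beta|\le D$. There are at most $7^{n+1+2L}\binom{D+n}n$ such monomials. Summing over the leaves proves property 2. ∎

### C.2 The hard inputs

Below, $C$ denotes absolute constants that may change from line to line. Let $r$ be an integer exceeding a sufficiently large absolute constant, and assume $d\ge r^{20}$. Set
$$
n=d-2,\quad K=r^2,\quad\sigma=d^{-2K^2},\quad\xi=nK\sigma,\quad\varepsilon=\sigma^{4K}=d^{-8r^6}.
$$
Note that $n\xi<d^3\sigma$, which is as small as we wish. We use the ranked inputs $\mathbf p=(1,y,x_1,\dots,x_n)$ with $(x,y)$ in
$$
\mathcal X=\{\xi\ge x_1\ge\dots\ge x_n\ge0,\ \ \tfrac14\le y\le\tfrac34\}.
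$$

**Only two masks compete.** At $x=0$, the true mask is $\{1\}$ or $\{1,2\}$. Any other prediction has Dice at most $\frac45$ and IoU at most $\frac23$. The expected scores of $\{1\}$ and $\{1,2\}$ average $\frac56$ for Dice and $\frac34$ for IoU. Changing $x$ from $0$ to a point of $[0,\xi]^n$ changes each expected score by at most $n\xi$. So on $\mathcal X$, every mask with regret at most $\varepsilon$ is $\{1\}$ or $\{1,2\}$.

**The decision boundary.** Write $t=1-u$ and
$$G_x(u)=\prod_j(1-x_ju),\qquad c_s=\int_0^1t^{s-1}G_x(u)\,du.$$
By (1) and Lemma A.1,
$$
\begin{aligned}
\pi(\{1,2\})-\pi(\{1\})&=2y(c_2-2c_3+2c_4)-2(c_2-c_3),\\
\nu(\{1,2\})-\nu(\{1\})&=yc_1-(c_1-c_2).
\end{aligned}\tag{11}
$$
Both differences have the form $yM_1(x)-M_0(x)$, where $M_i(x)=\int_0^1h_iG_x\,du$ and
$$
(h_0,h_1)=\begin{cases}(2t-2t^2,\ 2t-4t^2+4t^3)&\text{for Dice},\\ (1-t,\ 1)&\text{for IoU}.\end{cases}
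$$
Fix the metric and put $f=M_0/M_1$. We have $M_1(0)\ge\frac23$ and $f(0)=\frac12$. Also $\|G_x-1\|_\infty\le n\xi$, where the norm is taken over $[0,1]$. Hence $M_1\ge\frac12$ and $0.4\le f\le0.6$ on $[0,\xi]^n$.

Suppose that an algorithm has regret at most $\varepsilon$ on $\mathcal X$. Let $\mathcal A\subseteq\mathcal X$ be the set on which it outputs $\{1,2\}$. Since the score difference is $M_1(x)(y-f(x))$,
$$
\{(x,y)\in\mathcal X:y>f(x)+2\varepsilon\}\subseteq\mathcal A\subseteq\{(x,y)\in\mathcal X:y\ge f(x)-2\varepsilon\}. \tag{12}
$$

**Its gradient.** Differentiation gives $\partial_jf(x)=\Psi_x(x_j)$, where
$$
\Psi_x(\zeta)=\int_0^1\frac{\omega_x(u)}{1-\zeta u}\,du,\qquad
\omega_x(u)=\frac{u\,(f(x)h_1-h_0)\,G_x(u)}{M_1(x)}.
$$
The $M_i$ are bounded linear functionals of $G_x$, and $M_1\ge\frac12$. The first and second partial derivatives of $G_x(u)$ in $x$ have modulus at most one. Hence, for $x,x'\in[0,\xi]^n$ and complex $|\zeta|\le\frac12$,
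$$
|\Psi_x(\zeta)|\le C,\qquad
|\Psi_x(\zeta)-\Psi_{x'}(\zeta)|\le C\|G_x-G_{x'}\|_\infty,\qquad
|\partial_i\partial_jf(x)|\le C. \tag{13}
$$

### C.3 Interpolation on the graph of $\Psi_x$

Define the grid points
$$\zeta_{j,i}=\sigma\big((n-j)K+i\big)\in[0,\xi],\qquad j\in[n],\ i\in[K].$$
The next lemma separates $K=r^2$ points with polynomials of degree only $O(r)$. It rests on the classical zero estimate for polynomials in a logarithm (see Mahler, 1968), whose short proof we include.

**Lemma C.2.** *For every $x^*\in[0,\xi]^n$ and $j\in[n]$, there are real polynomials $\ell_{j,1},\dots,\ell_{j,K}$ in two variables, of degree at most $7r$, such that*
$$
|\ell_{j,i}(\zeta,\psi)-\mathbb 1(i=i')|\le\sigma
$$
*whenever $(\zeta,\psi)$ is within distance $\sigma^{2K-1}$ of $(\zeta_{j,i'},\Psi_{x^*}(\zeta_{j,i'}))$.*

*Proof.* We first treat $\Psi_0$. The polynomial $\omega_0$ is $\frac32u(2t^3-t)$ for Dice and $u(\frac12-u)$ for IoU. It has rational coefficients and degree $q\in\{2,4\}$. For $i\ge0$,
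$$
\zeta^{i+1}\int_0^1\frac{u^i\,du}{1-\zeta u}=-\log(1-\zeta)-\sum_{l=1}^i\frac{\zeta^l}l .
$$
Thus $\zeta^{q+1}\Psi_0(\zeta)$ equals $-\zeta^q\omega_0(1/\zeta)\log(1-\zeta)$ plus a polynomial of degree at most $q$. Clearing denominators gives fixed integer polynomials $Q$ and $B$ with
$$
Q(\zeta,\Psi_0(\zeta))=B(\zeta)\log(1-\zeta),\qquad\deg Q\le6,\quad\deg B\le4,\quad B(0)\ne0 .
$$
For $0\le a,b<r$, put
$$F_{ab}(\zeta,\psi)=(1-\zeta)^aB(\zeta)^{r-1-b}Q(\zeta,\psi)^b.$$
These $K$ polynomials have degree at most $7r$, and the absolute values of the coefficients of each sum to at most $C^r$. Also
$$
\varphi^0_{ab}(\zeta):=F_{ab}(\zeta,\Psi_0(\zeta))=B(\zeta)^{r-1}(1-\zeta)^a\log^b(1-\zeta).
$$

Let $\mathsf H_0$ be the $K\times K$ matrix whose column $(a,b)$ lists the Taylor coefficients of $\varphi^0_{ab}$ at zero of orders $0,\dots,K-1$. This matrix is nonsingular. To see this, divide a nontrivial combination of the $\varphi_{ab}^0$ by $B^{r-1}$ and substitute $v=\log(1-\zeta)$. The result is a nontrivial combination of the functions $e^{av}v^b$. It is a nonzero solution of the differential equation $\prod_{a<r}(\frac{\mathrm d}{\mathrm dv}-a)^r\varphi=0$ of order $K$, so it cannot vanish to order $K$ at zero.

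All derivatives of $\varphi^0_{ab}$ at zero are integers. Therefore
$$|\det\mathsf H_0|\ge\prod_{l<K}\frac1{l!}\ge K^{-K^2}.$$
By Cauchy's estimate, the entries of $\mathsf H_0$ have modulus at most $C^K$. In the maximum row-sum norm, Cramer's rule and $d\ge K^{10}$ give
$$
\|\mathsf H_0^{-1}\|\le K^{K^2}K!\,C^{K^2}\le d^{K^2}.
$$

Now let $\varphi_{ab}(\zeta)=F_{ab}(\zeta,\Psi_{x^*}(\zeta))$. By (13), $|\varphi_{ab}-\varphi^0_{ab}|\le C^Kn\xi$ on $|\zeta|\le\frac12$. Let $\mathsf H$ be the matrix of divided differences
$$
\mathsf H_{l,ab}=\varphi_{ab}[\zeta_{j,1},\dots,\zeta_{j,l+1}]
=\frac1{2\pi\mathrm i}\oint_{|\zeta|=1/2}\frac{\varphi_{ab}(\zeta)\,d\zeta}{\prod_{i=1}^{l+1}(\zeta-\zeta_{j,i})},\qquad0\le l<K.
$$
The same integral with $\varphi^0_{ab}$ and all nodes at zero gives $\mathsf H_0$. The nodes lie in $[0,\xi]$, so
$$\|\mathsf H-\mathsf H_0\|\le C^Kd^3\sigma\le\tfrac12d^{-K^2}.$$
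Thus $\mathsf H$ is invertible and $\|\mathsf H^{-1}\|\le2d^{K^2}$.

Write $\mathsf H=\mathsf D\mathsf V$, where $\mathsf V_{i,ab}=\varphi_{ab}(\zeta_{j,i})$ and $\mathsf D$ forms divided differences. The nodes have spacing $\sigma$, so the entries of $\mathsf D$ have modulus at most $\sigma^{1-K}$. Hence $\mathsf V^{-1}=\mathsf H^{-1}\mathsf D$ has norm at most $2Kd^{K^2}\sigma^{1-K}\le\sigma^{-K}$.

Set $\ell_{j,i}=\sum_{a,b}(\mathsf V^{-1})_{ab,i}F_{ab}$. It equals $\mathbb 1(i=i')$ at $(\zeta_{j,i'},\Psi_{x^*}(\zeta_{j,i'}))$. Within distance one of these points, its gradient has norm at most $KC^r\sigma^{-K}\le\sigma^{-K-1}$. A displacement of $\sigma^{2K-1}$ therefore changes it by at most $\sigma^{K-2}\le\sigma$. ∎

### C.4 Completing the proof

**Lemma C.3.** *For either metric, an algorithm with regret at most $\varepsilon$ on $\mathcal X$ uses $\Omega(d\log r)$ essential operations.*

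*Proof.* Suppose it uses $L$ essential operations. Testing the inequalities that define $\mathcal X$ first, we decide membership in the set $\mathcal A$ of (12) with $L'=L+n+3$ essential operations.

**Step 1: many inputs with nearly the same $\Psi$.** For $\mathbf i\in[K]^n$, let $x^{\mathbf i}=(\zeta_{j,i_j})_{j\in[n]}$. This vector is decreasing. Write $G_x(u)=\sum_l(-u)^le_l(x)$, where $e_l$ is the $l$th elementary symmetric polynomial. For $l\ge1$, the number $e_l(x^{\mathbf i})/\sigma^l$ is an integer in $[0,d^{3l})$.

So $(e_1,\dots,e_{2K})$ takes at most $d^{9K^2}$ values on these vectors. This is at most $2^n$, because $K^2\le d^{1/5}$. It is therefore constant on some $\mathcal S\subseteq[K]^n$ with $|\mathcal S|\ge(K/2)^n$. Let $x^*$ be one of the vectors indexed by $\mathcal S$. For all $\mathbf i\in\mathcal S$,
$$
\|G_{x^{\mathbf i}}-G_{x^*}\|_\infty\le\sum_{l>2K}(d^3\sigma)^l\le2d^{6K+3}\sigma^{2K+1}\le\sigma^{2K}. \tag{14}
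$$

**Step 2: recovering these inputs by minimizing over $\mathcal A$.** By (13), there is a positive $\Lambda\le Cd$ such that the Hessian of $f(x)+\Lambda\|x\|_2^2$ is at least $2I$ on $[0,\xi]^n$. Define
$$
\Theta((x,y),z)=y+\Lambda\|x\|_2^2-z\cdot x,\qquad z^{\mathbf i}=\nabla f(x^{\mathbf i})+2\Lambda x^{\mathbf i}.
$$
The function $\phi_{\mathbf i}(x)=\Theta((x,f(x)),z^{\mathbf i})$ has zero gradient at $x^{\mathbf i}$. By strong convexity and (12), every $(x,y)\in\mathcal A$ satisfies
$$
\Theta((x,y),z^{\mathbf i})\ge\phi_{\mathbf i}(x^{\mathbf i})+\|x-x^{\mathbf i}\|_2^2-2\varepsilon .
$$
Also by (12), the point $(x^{\mathbf i},f(x^{\mathbf i})+3\varepsilon)$ lies in $\mathcal A$. So the infimum of $\Theta(\cdot,z^{\mathbf i})$ over $\mathcal A$ is at most $\phi_{\mathbf i}(x^{\mathbf i})+3\varepsilon$.

Apply Lemma C.1 to the family $(z^{\mathbf i})_{\mathbf i\in\mathcal S}$, and write $\tilde v^{\mathbf i}=(\tilde x^{\mathbf i},\tilde y^{\mathbf i})$. Property 1 gives
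$$
\|\tilde x^{\mathbf i}-x^{\mathbf i}\|_2\le\sqrt{6\varepsilon}+\varepsilon\le3\sigma^{2K}.
$$
Recall that $z^{\mathbf i}_j-2\Lambda x^{\mathbf i}_j=\Psi_{x^{\mathbf i}}(\zeta_{j,i_j})$. Together with (13) and (14), this yields
$$
\big\|(\tilde x^{\mathbf i}_j,\ z^{\mathbf i}_j-2\Lambda\tilde x^{\mathbf i}_j)-(\zeta_{j,i_j},\Psi_{x^*}(\zeta_{j,i_j}))\big\|_2\le Cd\,\sigma^{2K}\le\sigma^{2K-1}. \tag{15}
$$

**Step 3: counting dimensions.** For $\mathbf i'\in[K]^n$, use Lemma C.2 to define
$$
\Pi_{\mathbf i'}((x,y),z)=\prod_{j=1}^n\ell_{j,i'_j}(x_j,\ z_j-2\Lambda x_j).
$$
Its degree is at most $7rn$.

Fix $\mathbf i\in\mathcal S$. The vector $(\Pi_{\mathbf i'}(\tilde v^{\mathbf i},z^{\mathbf i}))_{\mathbf i'\in[K]^n}$ is a tensor product of $n$ vectors in $\mathbb R^K$. By (15) and Lemma C.2, the $j$th factor is within $\ell_1$-distance $K\sigma$ of the $i_j$th unit vector. The product is therefore within $\ell_1$-distance $(1+K\sigma)^n-1<1$ of the unit vector indexed by $\mathbf i$.

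It follows that the matrix $(\Pi_{\mathbf i'}(\tilde v^{\mathbf i},z^{\mathbf i}))_{\mathbf i,\mathbf i'\in\mathcal S}$ is strictly diagonally dominant, and so has rank $|\mathcal S|$. Property 2 of Lemma C.1 now gives
$$
(r^2/2)^n\le3^{L'}7^{n+1+2L'}\binom{7rn+n}n\le147^{L'}\,49^n\,(8er)^n .
$$
Thus
$$L+n+3\ge n\log_{147}\frac r{784e},$$
which proves the lemma for $r$ sufficiently large. ∎

*Proof of Theorem 3(ii).* Take $r=\lfloor(k-1)^{1/20}\rfloor$. If $k_0$ is large, then $r$ is large, $r^{20}\le d-1$, $8r^6\le k-1$, and $\log r=\Omega(\log k)$. In particular $d^{-k}\le\varepsilon$, so Lemma C.3 proves the bound for tasks (a) and (b).

Suppose that task (c) can be solved with $L$ essential operations. Use the hard inputs with $d-1$ pixels, so that $x$ has length $d-3$. For $s\in\{1,2\}$, the number $c_s$ equals $\mathbb E(1+\Gamma)^{-1}$ for the ranked vector of length $d$ consisting of $s-1$ ones, then $x$, then $4-s$ zeros.

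Two calls therefore give the IoU difference $(y-1)c_1+c_2$ in (11) to within $2d^{-k}$. Choose between $\{1\}$ and $\{1,2\}$ by the sign of this estimate. The regret on the hard inputs is at most $2d^{-k}\le(d-1)^{-8r^6}$, and the cost is $2L+O(1)$. Lemma C.3, applied with $d-1$ pixels, gives $L=\Omega(d\log k)$. ∎
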